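# The Price of Sticky Routing in Geo-distributed Datacenters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workload management for geo-distributed datacenters steers requests toward cold and cheap sites, and the formulation of Xu, Feng and Li charges each user a convex function of its *average* latency. This objective rewards a user for spreading its requests over near and far sites. Many services, however, must keep each user at one site. We ask how much this restriction costs.

We answer the question when users have a continuous positive density on the sphere, latency is great-circle distance, and utility loss is the $p$-th power of average latency. Suppose there are $n$ sites, each load may grow by a factor $1+\varepsilon$, and $\Lambda=\min\{\sqrt n,1/\varepsilon\}\to\infty$. In the worst case over site locations and routings, making a routing sticky multiplies its loss by $\Theta(1)$ for $1\le p<2$, by $(1+o(1))(\ln\Lambda)^2/\pi^2$ for $p=2$, and by $\Theta(\Lambda^{p/2-1})$ for $p>2$. The quadratic loss is thus exactly critical, and its leading constant does not depend on the density. The classical filtering bound for that loss is $1+1/\varepsilon$. Our proof gives, under the same density assumption, a sharp reverse inequality between Marton's weak transport cost and the Wasserstein distance.

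## 1. INTRODUCTION

Geo-distributed datacenters differ in electricity price and cooling efficiency, and a provider can save money by routing requests accordingly. Xu, Feng and Li [1] formulate this as a convex program that weighs temperature dependent energy costs against utility loss. A user may divide its requests among sites in any proportions. Its loss is a convex function of its average latency, which is quadratic in their case study.

In this paper, we consider what this freedom is worth. There are two reasons to ask.

First, a user often cannot be divided. Sessions and caches tie it to one site, and moving a session can force its state to be recomputed [2]. We call a routing *sticky* if every user is served by a single site. When latency cost is linear in the routing variables, stickiness is nearly free, because some optimal routing splits fewer users than there are sites [3]. That argument fails for a convex function of the average.

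Second, averaging hides slow requests. A user that sends a small fraction of its requests across the globe pays only for the square of that fraction. One would like to know how far the optimum moves when each request is charged for its own latency. For a continuum of users, the two questions are the same (Sec. 3.4).

We define the *price of sticky routing* $R_p(n,\varepsilon)$ as the worst factor by which loss must grow when a routing to $n$ sites is made sticky and no load grows by more than a factor $1+\varepsilon$ (Sec. 3). Assume that users have a continuous positive density on the sphere, latency is great-circle distance, and loss is the $p$-th power of average latency. We prove that, as $\Lambda=\min\{\sqrt n,1/\varepsilon\}\to\infty$,

$$
R_p(n,\varepsilon)=
\begin{cases}
\Theta(1), & 1\le p<2,\\[2pt]
(1+o(1))\,(\ln\Lambda)^2/\pi^2, & p=2,\\[2pt]
\Theta(\Lambda^{p/2-1}), & p>2.
\end{cases}
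\tag{1}
$$

For the quadratic loss with all loads kept fixed, and hence with the energy bill unchanged, the price is $(1+o(1))(\ln n)^2/(4\pi^2)$. With headroom $\varepsilon$ it is at most $(1+o(1))\ln^2(1/\varepsilon)/\pi^2$ as $\varepsilon\to0$, however many sites there are.

The closest rounding result we know is the filtering technique of Lin and Vitter [4]. It gives $(1+1/\varepsilon)^{p-1}$ in every metric, and nothing at $\varepsilon=0$. Under our assumptions, (1) improves on it for every $p>1$, and exponentially so for $p=2$.

The technical challenge is a comparison between two transport costs. The loss of [1] is an instance of the weak transport cost introduced by Marton [5] and developed for general metrics by Gozlan, Roberto, Samson and Tetali [6]. Jensen's inequality places its $p$-th root between the Wasserstein distances $W_1$ and $W_p$. Shu [7] studies when a barycentric variant equals the classical cost on the line. Bouchitté, Jimenez and Rajesh [8] prove a reverse inequality between $W_\infty$ and $W_p$ under a lower density bound. We know of no earlier sharp reverse inequality for Marton's cost.

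We prove one in Sec. 4. It uses the comparison of Wasserstein distances with negative Sobolev norms [9, 10] and standard maximal function estimates [11, 12]. The new step converts long-distance requests into a flow whose energy can be bounded with the exact constant. Sec. 5 derives a sticky routing algorithm, and Sec. 6 constructs matching worst cases.

## 2. BACKGROUND AND MOTIVATION

### 2.1 Filtering

Let a user have average latency $\ell$. By Markov's inequality, at most a fraction $\varepsilon/(1+\varepsilon)$ of its requests travel farther than $(1+1/\varepsilon)\ell$. Filtering [4] drops those routes and rescales the others. Loads grow by a factor of at most $1+\varepsilon$, and the mean $p$-th power of latency becomes at most $(1+1/\varepsilon)^{p-1}\ell^p$.

Without an assumption on the users, this order cannot be improved. Place all users at one site, and let each send a fraction $2\varepsilon$ to a second site at distance 1. The loss is $(2\varepsilon)^p$. A sticky routing with headroom $\varepsilon$ must move at least a fraction $\varepsilon$ of the users, and so loses at least $\varepsilon$.

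### 2.2 Relaying Load

When users are spread out, a provider has another option. It can move load toward a distant site by shifting each service region a little, so that no request travels far.

The following heuristic, made precise in Sec. 6, shows what this costs. Suppose a cold site attracts a fraction proportional to $1/r^2$ of the requests of users at distance $r$, over $L$ doublings of $r$. Each doubling contributes the same load and the same quadratic loss, so both totals have order $L$. Relaying a load $F$ across one doubling costs order $F^2$ in two dimensions. Relaying therefore costs order $L\cdot L^2$, which is $L^2$ times the original loss. The same squared logarithm appears in Leray's form of Hardy's inequality in the plane [13].

## 3. MODEL

### 3.1 System Model

Let $S$ be the unit sphere, with area measure $dx$, great-circle distance $d(x,y)$ and chordal distance $|x-y|$. We have $|x-y|\le d(x,y)\le\frac\pi2|x-y|$. The cap $B(x,s)=\{z:|z-x|\le s\}$ has area exactly $\pi s^2$ for $s\le2$. Hence the area element at chordal distance $s$ from a point is $2\pi s\,ds$.

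**ASSUMPTION 1.** *Demand is a probability measure $\mu=\rho\,dx$, where $\rho$ is continuous and strictly positive on $S$.*

A *routing* $\alpha$ is a measurable family of probability measures $\alpha_x$ on $S$, where $\alpha_x$ describes the destinations of user $x$. Its *load* is $\nu_\alpha=\int\alpha_x\,\mu(dx)$. A routing to $n$ sites uses only the points $y_1,\dots,y_n$, and we write $\nu_j$ for the load of $y_j$. A sticky routing is a map $\sigma$ that sends all requests of $x$ to $\sigma(x)$.

### 3.2 Utility Loss and Energy Cost

**ASSUMPTION 2.** *Latency is $d$, and for a fixed $p\ge1$ the utility loss is*

$$
U_p(\alpha)=\int\ell_\alpha(x)^p\,\mu(dx),\qquad \ell_\alpha(x)=\int d(x,y)\,\alpha_x(dy).
$$

The case $p=2$ is the loss (2) of [1] for a continuum of users. Finitely many users are treated in Sec. 5.

The total cost in [1] is $qU_p(\alpha)$, where $q>0$ is the delay price, plus nonnegative energy and batch costs. Site $j$ has capacity $C_j$, shared with batch jobs. Its energy cost is affine in its load, with a slope $E_j\ge0$ set by the electricity price and the outside temperature. These terms depend on $\alpha$ only through its load.

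### 3.3 Problem Formulation

For $0\le\varepsilon\le1$, define

$$
R_p(n,\varepsilon)=\sup_\alpha\ \frac{\inf\{U_p(\sigma):\ \sigma\text{ sticky},\ \nu_\sigma\le(1+\varepsilon)\nu_\alpha\}}{U_p(\alpha)}.
$$

The supremum runs over all locations of at most $n$ sites and all routings to them. Taking $\alpha$ to be nearest-site routing shows that $R_p\ge1$. The next proposition relates $R_p$ to the full problem of [1].

**PROPOSITION 1.**

*(a) Over all instances with at most $n$ sites, allowing energy and batch costs to vanish, the supremum of the ratio between the sticky and unrestricted optimal total costs is $R_p(n,0)$.*

*(b) If there are no capacity limits and $p=2$, this ratio is at most $4/3$.*

*(c) If there are no capacity limits, every load vector with positive entries is optimal for some slopes $E_j>0$.*

PROOF. (a) A sticky routing with the same load has the same energy and batch costs, which gives the upper bound. Conversely, given $\alpha$, set $C_j=\nu_j$ and let the other costs vanish.

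(b) Idle power and batch jobs add the same nonnegative constant to both optima, so we may argue user by user. Let $k=\min_j\,(q\,d(x,y_j)^2+E_j)$. Since $(1-u^2)_+\ge1-u$ for $u\ge0$, we have $E_j\ge k-\sqrt{qk}\,d(x,y_j)$. A mixture with average latency $\ell$ therefore costs at least $q\ell^2+k-\sqrt{qk}\,\ell\ge3k/4$.

(c) The least loss at a given load is a finite convex function on the simplex. At a load with positive entries it has a subgradient $(s_j)$. Take $E_j=E-qs_j$ with $E$ large. ∎

The calculation in (b) is the familiar Pigou bound from selfish routing [14]. Thus, for quadratic loss, a large gap in total cost requires scarce capacity. By (c), any positive load vector can arise from differences in energy cost alone.

### 3.4 Transforming to the Transport Form

For a probability measure $\nu$ on $S$, Marton's cost and the Wasserstein distance are defined by

$$
\widetilde{\mathcal T}_p(\nu|\mu)=\inf_{\nu_\alpha=\nu}U_p(\alpha),\qquad
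W_p(\mu,\nu)^p=\inf_{\nu_\alpha=\nu}\iint d(x,y)^p\,\alpha_x(dy)\,\mu(dx).
$$

The second expression charges each request for its own latency.

The theorem of Dvoretzky, Wald and Wolfowitz [15] concerns randomized rules with finitely many actions. It says that, given finitely many atomless finite measures, such a rule can be replaced by a deterministic one that gives each action the same mass under each measure. Apply it to $\mu$ and the measures $d(\cdot,y_j)^p\mu$. For finitely supported $\nu$ we obtain

$$
\min\{U_p(\sigma):\ \sigma\text{ sticky},\ \nu_\sigma=\nu\}=W_p(\mu,\nu)^p. \tag{2}
$$

In particular $R_1=1$. From now on $p>1$.

## 4. THEORY

This section bounds $W_p$ in terms of average latencies. It applies to arbitrary loads, whether or not they are finitely supported.

### 4.1 Preliminaries

Let $p'=p/(p-1)$. Constants $C,c>0$ depend only on $p$ and $\rho$. Norms $\|\cdot\|_p$ are taken with respect to area unless $\mu$ is indicated.

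Write $\bar g(y,s)$ for the average of $g$ over $B(y,s)$, and let $Mg(x)=\sup_s\bar g(x,s)$ for $g\ge0$. The maximal operator $M$ is of weak type $(1,1)$ and is bounded on $L^{p'}$ [11].

We call a function *radial about $y$* if it is a nonnegative, nonincreasing function of $|z-y|$. Writing such functions as mixtures of indicators of caps gives two facts.

- **(R1)** If $k$ is radial about $x$, then $\int kg\le\|k\|_1Mg(x)$.
- **(R2)** The integral of a product of two radial functions is largest when their centers coincide.

Our proof uses four lemmas. The first is a standard linearization [9, 10], which we include to track its constant.

**LEMMA 1.** *Let $\nu'$ be a probability measure with bounded density, and suppose $\nu'\ge(1-\theta)\mu$ with $0\le\theta<1$. If*

$$\Big|\int f\,d(\nu'-\mu)\Big|\le N\|\nabla f\|_{L^{p'}(\mu)}$$

*for all Lipschitz $f$, then $W_p(\mu,\nu')\le(1-\theta)^{-1/p'}N$.*

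PROOF. Let $f_\tau(x)=\inf_y\{f(y)+d(x,y)^p/(p\tau^{p-1})\}$ and $f_0=f$. This function is Lipschitz in $(\tau,x)$ and satisfies $\partial_\tau f_\tau=-|\nabla f_\tau|^{p'}/p'$ almost everywhere. By Kantorovich duality, $W_p^p/p$ is the supremum of $\int f_1\,d\nu'-\int f\,d\mu$ over Lipschitz $f$. Both facts are in [16].

Put $\nu_\tau=(1-\tau)\mu+\tau\nu'\ge(1-\theta)\mu$ and $G=\|\nabla f_\tau\|_{L^{p'}(\mu)}$. For almost every $\tau$,

$$
\frac{d}{d\tau}\int f_\tau\,d\nu_\tau\le NG-\frac{1-\theta}{p'}G^{p'}\le\frac{N^p(1-\theta)^{1-p}}{p}.
$$

Integrate over $[0,1]$. ∎

The second lemma replaces a request from $x$ to $y$ by a flow converging on $y$. For $r=|x-y|$ and $0<\delta\le r$, define

$$
J(z)=\frac{\mathbf 1_{B(y,r)}(z)}{2\pi\max\{|z-y|,\delta\}}. \tag{3}
$$

**LEMMA 2.** *If $f$ is Lipschitz and $g=|\nabla f|$, then*

$$
|\bar f(y,\delta)-f(x)|\le\int Jg+8r\,Mg(x).
$$

PROOF. The circle at chordal distance $s$ from a point has length $\lambda(s)=2\pi s\sqrt{1-s^2/4}$. Integration by parts along the meridians from $y$ gives

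$$
|\bar f(y,\delta)-\bar f(y,r)|\le\int g(z)\,\frac{F(|z-y|)}{\lambda(|z-y|)}\,dz,
$$

where $F(s)=\min\{s^2/\delta^2,1\}-\min\{s^2/r^2,1\}$. The function $F$ vanishes for $s\ge r$. Since $r\le2$, it satisfies $F(s)\le\min\{s^2/\delta^2,1\}(1-s^2/4)$. Hence $F/\lambda\le J$.

Next let $R=\min\{2r,2\}$. Integrating along the meridians from $x$ and using (R1), we find that the average of $|f-f(x)|$ over $B(x,R)$ is at most

$$
\int_{B(x,R)}g(z)\,\frac{1-|z-x|^2/R^2}{\lambda(|z-x|)}\,dz\le\int_{B(x,R)}\frac{g(z)\,dz}{2\pi|z-x|}\le R\,Mg(x).
$$

The cap $B(y,r)$ lies in $B(x,R)$ and has at least a quarter of its area. Thus $|\bar f(y,r)-f(x)|\le8r\,Mg(x)$. ∎

### 4.2 The Total Flow

A *jump system of depth $L\ge4$* consists of a function $a$ and a measurable family of finite measures $\Gamma_x$ on $S$. The function $a$ is measurable, bounded, and bounded away from zero. For a jump $\xi=(x,y)$, put

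$$
r=|x-y|,\qquad \delta=\sqrt{a(x)\,r},\qquad t=\ln(r/\delta).
$$

We require that

$$
\int r\,\Gamma_x(dy)\le a(x),\qquad 0\le t\le L\quad\Gamma_x\text{-almost everywhere}. \tag{4}
$$

Let $\Gamma(d\xi)=\Gamma_x(dy)\,dx$, and let $J_\xi$ be the function (3) with these $r$ and $\delta$. The *total flow* is

$$
H(z)=\int J_\xi(z)\,\Gamma(d\xi).
$$

**LEMMA 3.** $\displaystyle\ \|H\|_p\le C\|a\|_p\sum_{0\le k\le L/\ln2}2^{k(1-2/p)}.$

PROOF. For $g\ge0$, let

$$
N_kg(x)=\sup\{\bar g(y,s):\ 0<s\le2,\ |x-y|\le2^ks\}.
$$

We first recall the change of aperture estimate of [12]. If $\bar g(y,s)>v$, then $B(y,s)\subset\Omega=\{Mg>v/4\}$. If also $|x-y|\le2^ks$, then $M\mathbf 1_\Omega(x)\ge4^{-k-1}$. The weak type bound gives $|\{N_kg>v\}|\le C4^k|\Omega|$. Integrating in $v$ yields $\|N_kg\|_{p'}\le C2^{2k/p'}\|g\|_{p'}$.

For a point $z\in B(y,r)$, choose $k$ with $2^{-k-1}r<\max\{|z-y|,\delta\}\le2^{-k}r$. Then $0\le k\le L/\ln2$. This shows that

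$$
J_\xi\le\sum_{0\le k\le L/\ln2}\frac{\mathbf 1_{B(y,2^{-k}r)}}{\pi2^{-k}r},
\qquad\text{so}\qquad
\int J_\xi g\le r\sum_{0\le k\le L/\ln2}2^{-k}N_kg(x).
$$

By (4), $\int Hg\le\sum_k2^{-k}\int a\,N_kg$. Hölder's inequality and duality finish the proof, since $2/p'-1=1-2/p$. ∎

For $p=2$ this gives $\|H\|_2\le CL\|a\|_2$. The next lemma finds the exact leading constant.

**LEMMA 4.** $\displaystyle\ \|H\|_2\le\Big(\frac{2L}{\pi}+C\sqrt L\Big)\|a\|_2.$

PROOF. We have

$$
\|H\|_2^2=\iint I(\xi,\xi')\,\Gamma(d\xi)\,\Gamma(d\xi'),\qquad I(\xi,\xi')=\int J_\xi J_{\xi'}.
$$

Primed quantities refer to $\xi'=(x',y')$. Put $\gamma=|y-y'|$ and $s=|x'-y|$. We use two bounds on $I$:

$$
I\le\frac{1+\min\{t,t'\}}{2\pi}, \tag{5}
$$

$$
I\le\frac{r'}{\pi\max\{\gamma,\delta\}}. \tag{6}
$$

For (5), (R2) lets us take $y=y'$. Then $I\le\frac1{2\pi}\int_0^r dv/\max\{v,\delta\}=(1+t)/(2\pi)$, and the same holds with $t'$.

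For (6), first note that $I\le\|J_\xi\|_\infty\|J_{\xi'}\|_1\le r'/(2\pi\delta)$. Also,

$$
\frac1{|z-y|\,|z-y'|}\le\frac1\gamma\Big(\frac1{|z-y|}+\frac1{|z-y'|}\Big).
$$

By (R2), each term in parentheses has integral at most $2\pi r'$ over $B(y',r')$. Thus $I\le r'/(\pi\gamma)$.

Set $\kappa=L^{-1/2}\le1/2$. Call a pair of jumps *near* if $\gamma\le\kappa\min\{r,r'\}$, and *far* otherwise. Call a near pair *balanced* if $1/L\le\delta'/\delta\le L$. All three notions are symmetric.

*Far pairs.* At the cost of a factor 2, assume $r'\le r$. Then $s\le\gamma+r'\le2\gamma/\kappa$. If $I\ne0$, then $\gamma\le r+r'$, so $s\le3r$. By (6),

$$
I\le\frac{2r'\,\mathbf 1_{\{s\le3r\}}}{\pi\kappa\max\{s,\delta\}}.
$$

Integrate over $y'$ using (4). Then split the integral over $x'$ at $s=r$, noting that $B(y,3r)\subset B(x,4r)$. The far pairs contribute at most

$$
\frac C\kappa\int\Big(\int J_\xi a+r\,Ma(x)\Big)\Gamma(d\xi)
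\le\frac C\kappa\Big(\int Ha+\int a\,Ma\Big)\le CL^{3/2}\|a\|_2^2,
$$

where the last step uses Lemma 3.

*Near pairs.* Write $\Gamma(d\xi)=(\delta^2/r^2)\,\widehat\Gamma(d\xi)$, where $\widehat\Gamma(d\xi)=\widehat\Gamma_x(dy)\,dx$. Since $\delta^2/r^2=a(x)/r$, condition (4) says that each $\widehat\Gamma_x$ has mass at most 1. Since $\delta^4/r^2=a(x)^2$,

$$
\int\frac{\delta^4}{r^2}\,\widehat\Gamma(d\xi)\le\|a\|_2^2. \tag{7}
$$

For a near pair, $(1-\kappa)r'\le s\le(1+\kappa)r'$. Hence, for fixed $\xi$ and any $\psi\ge0$,

$$
\int_{\xi'\text{ near }\xi}\frac{\psi(s)}{2\pi r'^2}\,\widehat\Gamma(d\xi')\le(1+\kappa)^2\int_0^\infty\psi(s)\,\frac{ds}s. \tag{8}
$$

It remains to bound the integral of $I\,\delta^2\delta'^2/(r^2r'^2)$ against $\widehat\Gamma\otimes\widehat\Gamma$ over near pairs.

*Unbalanced near pairs.* At the cost of a factor 2, assume $\delta'<\delta/L$. Since $\delta'\le r'\le2s$,

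$$
\delta^2\delta'^2\le\delta^4\min\{L^{-2},4s^2/\delta^2\}.
$$

Moreover $s\le2r'\le2\delta e^L$. By (5), (7) and (8), these pairs contribute at most

$$
CL\|a\|_2^2\int_0^{2\delta e^L}\min\Big\{\frac1{L^2},\frac{4s^2}{\delta^2}\Big\}\frac{ds}s\le C\|a\|_2^2.
$$

The integral here does not depend on $\delta$ and is $O(1/L)$.

*Balanced near pairs.* We apply a Schur test. Put

$$
L_*=L+2\ln(2L)+1,\qquad \varphi(u)=\sin\frac{\pi u}{2L_*}.
$$

The function $\varphi$ increases on $[0,L_*]$, and

$$
\int_0^{L_*}\min\{v,u\}\,\varphi(u)\,du=\Big(\frac{2L_*}\pi\Big)^2\varphi(v),\qquad 0\le v\le L_*. \tag{9}
$$

Indeed, both sides have second derivative $-\varphi$, vanish at $0$, and have zero derivative at $L_*$. Now use

$$
2\delta^2\delta'^2\le\delta^4\,\frac{\varphi(t'+1)}{\varphi(t+1)}+\delta'^4\,\frac{\varphi(t+1)}{\varphi(t'+1)}.
$$

By (5) and symmetry, the balanced pairs contribute at most

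$$
\int\frac{\delta^4}{r^2\varphi(t+1)}\left[\int_{\xi'\text{ balanced}}\frac{\varphi(t'+1)\min\{t+1,t'+1\}}{2\pi r'^2}\,\widehat\Gamma(d\xi')\right]\widehat\Gamma(d\xi).
$$

For a balanced pair,

$$
|\ln(s/\delta)-t'|\le|\ln(s/r')|+|\ln(\delta'/\delta)|\le\ln(2L).
$$

Therefore $u=\ln(s/\delta)+\ln(2L)+1$ satisfies $t'+1\le u\le L_*$. Apply (8) with $\psi=\varphi(u)\min\{t+1,u\}\mathbf 1_{\{0\le u\le L_*\}}$, and then (9). The bracket is at most $(1+\kappa)^2(2L_*/\pi)^2\varphi(t+1)$. By (7), the contribution is at most $(1+\kappa)^2(2L_*/\pi)^2\|a\|_2^2$.

Adding the three parts gives $\|H\|_2^2\le(4L^2/\pi^2+CL^{3/2})\|a\|_2^2$. ∎

### 4.3 Comparison

Call a measurable function $b$ an *$A$-budget* for $\alpha$ if it is bounded, is bounded away from zero, and satisfies

$$
\ell_\alpha(x)\le b(x),\qquad d(x,y)\le A\,b(x)\quad\text{for }\alpha_x\text{-almost every }y.
$$

For $A\ge1$, let $\Psi_p(A)$ be the least constant such that

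$$
W_p(\mu,\nu_\alpha)\le\Psi_p(A)\,\|b\|_{L^p(\mu)}
$$

for all routings $\alpha$ and all their $A$-budgets $b$. This is nondecreasing in $A$.

**THEOREM 1.** *Under Assumptions 1 and 2, we have $\Psi_p(A)\le C$ for $1<p<2$, and $\Psi_p(A)\le CA^{1/2-1/p}$ for $p>2$. Also, $\Psi_2(A)\le(1/\pi+o(1))\ln A$ as $A\to\infty$.*

PROOF. Fix $K\ge\max\{2,\max\rho\}$. Call a request from $x$ to $y$ *long* if $r=|x-y|>Kb(x)$, and *short* otherwise. At most a fraction $1/K$ of each user's requests are long.

Put $a=\rho^{1/p}b$, so that $\|a\|_p=\|b\|_{L^p(\mu)}$; denote this number by $\|b\|$. Let $\Gamma_x$ be $\rho(x)^{1/p}\alpha_x$ restricted to long requests. These requests satisfy $a(x)\le r\le Ab(x)$. Thus $(a,\Gamma)$ is a jump system of depth $L=\frac12\ln A+C$.

Define a measure $\nu'$ by leaving each short request at its origin and spreading each long request uniformly over $B(y,\delta)$. Then $\nu'\ge(1-1/K)\mu$. It has bounded density because $\delta\ge\inf a>0$.

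*From $\nu'$ to $\nu_\alpha$.* Move each request to its true destination. The short requests of $x$ cost at most $(\pi Kb/2)^{p-1}b$. The long ones cost at most

$$
C\int_{\rm long}\delta^p\,d\alpha_x\le Cb^{p/2}\int r^{p/2}\,d\alpha_x.
$$

For $p\le2$, Jensen's inequality bounds this by $Cb^p$. For $p>2$, the inequality $r^{p/2}\le r(Ab)^{p/2-1}$ bounds it by $CA^{p/2-1}b^p$. Hence

$$
W_p(\nu',\nu_\alpha)\le C\big(K^{1/p'}+A^{(1/2-1/p)_+}\big)\|b\|. \tag{10}
$$

*From $\mu$ to $\nu'$.* Let $f$ be Lipschitz and $g=|\nabla f|$. Lemma 2 gives

$$
\Big|\int f\,d(\nu'-\mu)\Big|\le\int\rho(x)^{1/p'}\Big(\int J_\xi g\Big)\Gamma(d\xi)+8\int b\,Mg\,d\mu. \tag{11}
$$

The last term is at most $C\|b\|\,\|g\|_{L^{p'}(\mu)}$.

For $p\ne2$, take $K$ constant. The first term of (11) is at most $C\|H\|_p\|g\|_{L^{p'}(\mu)}$. The sum in Lemma 3 is bounded for $p<2$. For $p>2$ it is at most $Ce^{L(1-2/p)}\le CA^{1/2-1/p}$. Lemma 1 and (10) give the claim.

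For $p=2$, take $K=L$, which is allowed for large $A$. Fix $\eta>0$. Choose $r_0>0$ so that $\sqrt{\rho(x)}\le(1+\eta)\sqrt{\rho(z)}$ whenever $|x-z|\le2r_0$.

The function $J_\xi$ is supported in $B(x,2r)$. So the jumps with $r\le r_0$ contribute at most $(1+\eta)\|H\|_2\|g\|_{L^2(\mu)}$ to (11). The jumps with $r>r_0$ have $\Gamma$-mass at most $C\|b\|/r_0$ by (4), and each has $\|J_\xi\|_2\le C\sqrt L$ by (5). Lemmas 1 and 4, together with (10), now give

$$
\Psi_2(A)\le(1-1/L)^{-1/2}(1+\eta)\frac{2L}\pi+O_\eta(\sqrt L).
$$

Let $A\to\infty$ and then $\eta\to0$. ∎

The theorem has the following consequence for weak transport.

**COROLLARY 1.** *Let $\mu$ satisfy Assumption 1. For any probability measure $\nu\neq\mu$ on $S$, put $w=\widetilde{\mathcal T}_p(\nu|\mu)^{1/p}$. Then, uniformly in $\nu$,*

$$
w\le W_p(\mu,\nu)\le
\begin{cases}
Cw, & 1<p<2,\\[2pt]
(1/\pi+o(1))\,w\ln(1/w)\quad\text{as }w\to0, & p=2,\\[2pt]
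Cw^{1/2+1/p}, & p>2.
\end{cases}
$$

*Neither the constant $1/\pi$ nor the exponent $1/2+1/p$ can be improved.*

PROOF. Jensen's inequality gives $0<W_1\le w\le W_p$. For $0<\eta\le1$, choose $\alpha$ with load $\nu$ and $U_p(\alpha)^{1/p}\le(1+\eta)w$. Then $b=\ell_\alpha+\eta w$ is a $\pi/(\eta w)$-budget of norm at most $(1+2\eta)w$. Apply Theorem 1, with $\eta=1$ if $p\ne2$. If $p=2$, let $w\to0$ and then $\eta\to0$. Sharpness is proved in Sec. 6.4. ∎

## 5. A STICKY ROUTING ALGORITHM

The flow of Sec. 4 is needed only for the analysis. The algorithm itself is an ordinary transportation problem.

**Sticky rounding.** Given a routing $\alpha$ and a headroom $\varepsilon$:

1. Record the loads $\nu_j$ of $\alpha$.
2. Assign users to sites so as to minimize $\int d(x,\sigma(x))^p\,d\mu$, with load at most $(1+\varepsilon)\nu_j$ at site $j$.

By (2) and compactness of the set of allowed loads, the minimum in Step 2 is attained.

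**THEOREM 2.** *Under Assumptions 1 and 2, sticky rounding achieves the upper bounds in (1).*

PROOF. Let $w=U_p(\alpha)^{1/p}$. Take $0<\eta\le1$ and $b=\ell_\alpha+\eta w$, so that $\|b\|_{L^p(\mu)}\le(1+\eta)w$.

*Case $\Lambda=\sqrt n$.* The caps of radius $s=(2\pi n\max\rho)^{-1/2}$ about the sites have total demand at most $1/2$. Outside them $\ell_\alpha\ge s$, so $w\ge cn^{-1/2}$. Since $d\le\pi$, the function $b$ is a $C\Lambda/\eta$-budget for $\alpha$. By (2), some sticky routing with the same load has loss at most

$$
(1+\eta)^p\,\Psi_p(C\Lambda/\eta)^p\,U_p(\alpha).
$$

*Case $\Lambda=1/\varepsilon$.* We filter as in [4]. Let $A=1+\Lambda$, and condition $\alpha_x$ on $\{d(x,y)\le Ab(x)\}$. This event has probability at least $1/(1+\varepsilon)$, and conditioning on it does not increase the average latency. The new routing has load at most $(1+\varepsilon)\nu_\alpha$ and has $b$ as an $A$-budget. By (2), some allowed sticky routing has loss at most

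$$
(1+\eta)^p\,\Psi_p(1+\Lambda)^p\,U_p(\alpha).
$$

Apply Theorem 1 in both cases, with $\eta=1$ if $p\ne2$. If $p=2$, let $\Lambda\to\infty$ and then $\eta\to0$. ∎

In [1], the users are finitely many IP prefixes. The guarantee extends to this setting when the prefixes approximate a density.

**COROLLARY 2.** *Let $\mu_N$ be a demand distribution on $N$ users, and let $h=W_p(\mu,\mu_N)$, where $\mu$ satisfies Assumption 1. For every routing $\alpha$ of $\mu_N$ to $n$ sites, there is a routing $\alpha^*$ that splits at most $n-1$ users, has load at most $(1+\varepsilon)\nu_\alpha$, and satisfies*

$$
U_p(\alpha^*)^{1/p}\le R_p(n,\varepsilon)^{1/p}\big(U_p(\alpha)^{1/p}+h\big)+h.
$$

*Here losses are computed with respect to $\mu_N$. If $h=o(n^{-1/2})$, the terms in $h$ change the bound only by a factor $1+o(1)$.*

PROOF. Compose an optimal coupling of $\mu$ and $\mu_N$ with $\alpha$. This gives a routing $\tilde\alpha$ of $\mu$ with the same load. Jensen's and Minkowski's inequalities give $U_p(\tilde\alpha)^{1/p}\le U_p(\alpha)^{1/p}+h$.

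Round $\tilde\alpha$ to a sticky routing with load $\nu^*$. The triangle inequality bounds $W_p(\mu_N,\nu^*)$ by the stated expression. Let $\alpha^*$ be an optimal vertex of the transportation problem from $\mu_N$ to $\nu^*$. It has at most $N+n-1$ positive entries, so it splits at most $n-1$ users. By Jensen's inequality, its loss is at most $W_p(\mu_N,\nu^*)^p$.

The last assertion follows from $U_p(\tilde\alpha)^{1/p}\ge cn^{-1/2}$ and $R_p\ge1$. ∎

## 6. WORST-CASE EVALUATION

We now show that no sticky routing can do better. We already know that $R_p\ge1$, which settles $p<2$.

### 6.1 Setup

Place one site at a point $o$, which plays the role of a large cold datacenter. Place the other $n-1$ sites so that every point of $S$ is within distance $h\le Cn^{-1/2}\le C/\Lambda$ of a site.

Given $m:S\to[0,1]$, let user $x$ send a fraction $m(x)$ of its requests to $o$ and the rest to its nearest site. This routing $\alpha$ satisfies

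$$
U_p(\alpha)^{1/p}\le\|m\,d(\cdot,o)\|_{L^p(\mu)}+h. \tag{12}
$$

Let $\sigma$ be any sticky routing with $\nu_\sigma\le(1+\varepsilon)\nu_\alpha$. Passing to complements shows that, for every Borel set $\Omega$,

$$
\nu_\sigma(\Omega)\ge\nu_\alpha(\Omega)-1/\Lambda. \tag{13}
$$

### 6.2 Superquadratic Loss

Let $p>2$ and $m\equiv2/\Lambda$. By (12), $U_p(\alpha)\le C\Lambda^{-p}$.

By (13), $\sigma$ sends demand at least $1/\Lambda$ to $o$. Since $\rho$ is bounded, at least half of this comes from distance at least $c\Lambda^{-1/2}$. Thus $U_p(\sigma)\ge c\Lambda^{-1-p/2}$, and $R_p\ge c\Lambda^{p/2-1}$.

### 6.3 Quadratic Loss

Fix $\eta>0$. Choose $r_0>0$ so that on $B(o,r_0)$ we have $d(x,o)\le(1+\eta)|x-o|$ and $\rho_-\le\rho\le\rho_+$, with $\rho_+\le(1+\eta)\rho_-$. Put

$$
\delta=\Lambda^{-1/2},\qquad L=\ln(r_0/\delta)=\big(\tfrac12+o(1)\big)\ln\Lambda.
$$

For $r=|x-o|=\delta e^t$, define

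$$
m(x)=e^{-2t}\sin\frac{\pi t}{2L}\qquad(0\le t\le L),
$$

and set $m=0$ elsewhere. The area element is $2\pi r^2dt$, and $h\le C\delta^2$. So (12) gives

$$
U_2(\alpha)\le(1+o(1))(1+\eta)^2\,\pi\rho_+\delta^4L. \tag{14}
$$

Let $G(r)=\mu(B(o,r))$, and let $F(r)$ be the integral of $m\,d\mu$ outside $B(o,r)$. For $0\le t\le L$,

$$
F(\delta e^t)\ge2\pi\rho_-\delta^2\int_t^L\sin\frac{\pi u}{2L}\,du=4\rho_-\delta^2L\cos\frac{\pi t}{2L}.
$$

Under $\alpha$, the cap $B(o,s+h)$ receives all requests of users in $B(o,s)$. It also receives the diverted requests of all other users. Writing $Z(x)=|\sigma(x)-o|$, we get from (13)

$$
\mu\{Z\le s+h\}\ge G(s)+F(s)-\delta^2. \tag{15}
$$

For $r=\delta e^t$ with $\ln L\le t\le L$, define

$$
\Delta(r)=\frac{\delta^2}{2\pi\rho_+r}\Big(4\rho_-L\cos\frac{\pi t}{2L}-1\Big)_+,
$$

and set $\Delta=0$ elsewhere. Since $r\ge\delta L$ on this range, $\Delta(r)\le r$. If $\Delta(r)>0$ and $s=r-\Delta(r)$, then

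$$
G(r)-G(s)\le2\pi\rho_+r\Delta(r)\le F(r)-\delta^2\le F(s)-\delta^2.
$$

By (15), the $G(r)$-quantile of $Z$ is then at most $r-\Delta(r)+h$.

The map $x\mapsto|x-o|$ is 1-Lipschitz for $d$. On the line, the quantile coupling minimizes quadratic cost [16]. Therefore

$$
U_2(\sigma)\ge\int\big(|x-o|-Z(x)\big)^2d\mu\ge\int\big(\Delta(r)-h\big)_+^2\,dG(r).
$$

Hence $U_2(\sigma)^{1/2}\ge\|\Delta\|_{L^2(dG)}-h$, where

$$
\|\Delta\|_{L^2(dG)}^2\ge\frac{\rho_-\delta^4}{2\pi\rho_+^2}\int_{\ln L}^L\Big(4\rho_-L\cos\frac{\pi t}{2L}-1\Big)_+^2dt=(1-o(1))\,\frac{4\rho_-^3}{\pi\rho_+^2}\,\delta^4L^3.
$$

The term $h\le C\delta^2$ is negligible. Dividing by (14) gives

$$
R_2(n,\varepsilon)\ge(1-o(1))(1+\eta)^{-5}\,\frac{4L^2}{\pi^2}=(1-o(1))(1+\eta)^{-5}\,\frac{(\ln\Lambda)^2}{\pi^2}.
$$

Finally, let $\eta\to0$.

### 6.4 Sharpness for Weak Transport

Repeat the constructions with $\Lambda$ as a free parameter, leaving undiverted requests at their origins. Then $h=0$, and both lower bounds apply to any coupling of $\mu$ with $\nu=\nu_\alpha$.

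For $p>2$, we get $w\le C/\Lambda$ and $W_p\ge c\Lambda^{-1/2-1/p}$.

For $p=2$, let $w_0^2$ be the right side of (14). Then $w\le w_0$ and $\ln(1/w_0)=(2+o(1))L$. Also $W_2\ge(1-o(1))(1+\eta)^{-5/2}(2L/\pi)\,w_0$. The function $w\ln(1/w)$ increases near zero, so

$$
W_2\ge(1-o(1))(1+\eta)^{-5/2}\,\frac1\pi\,w\ln\frac1w.
$$

This completes the proof of Corollary 1.

Combining Theorem 2 with Secs. 6.2 and 6.3, we obtain the main result.

**THEOREM 3.** *Suppose that Assumptions 1 and 2 hold. As $\Lambda=\min\{\sqrt n,1/\varepsilon\}\to\infty$, uniformly in $n$ and $\varepsilon$, the price $R_p(n,\varepsilon)$ is $\Theta(1)$ for $1\le p<2$, is $(1+o(1))(\ln\Lambda)^2/\pi^2$ for $p=2$, and is $\Theta(\Lambda^{p/2-1})$ for $p>2$.*

## 7. CONCLUSION

We determine the worst-case value of splitting users when utility loss is a power of average latency and demand has a continuous positive density on the sphere. Splitting is worth a constant factor below the quadratic loss and a polynomial factor above it. For the quadratic loss it is worth a squared logarithm, with an explicit leading constant. One transportation problem converts any fractional routing into a sticky one that meets these bounds.

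The results are asymptotic, and they do not predict a numerical gap for a particular deployment such as the 13 sites of [1]. The lower order terms and implied constants depend on the density, and Sec. 2.1 shows that some assumption on demand is necessary. If latency only lies within constant factors of great-circle distance, the three orders of growth are unchanged, since every loss changes by a bounded factor. We do not determine the leading constant in that case.
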